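# The Functions that Minimize Autonomous Second-Order Integral Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask which scalar functions minimize some autonomous second-order functional with a smooth, strictly convex and coercive Lagrangian. For functions in general position we give a complete answer: the acceleration is continuous with values in the extended line and finite at rest, the phase curve is tree-like, and the durations of its loops satisfy an arithmetic condition. Without any assumption of general position, we prove that five extrema in a certain order force a minimizer to have unbounded acceleration. Minimizers are dense in $W^{2,2}$, but those with bounded acceleration are nowhere dense in the uniform norm.*

## 1. Introduction

Let $L(\xi,v,w)$ be a real function on $\mathbb R^3$. The autonomous second-order problem of the calculus of variations is to minimize

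$$J[x]=\int_a^b L(x(t),\dot x(t),\ddot x(t))\,dt \tag{P}$$

among the functions $x\in W^{2,1}(a,b)$ with prescribed values of $x$ and $\dot x$ at $a$ and $b$. Convexity and coercivity in $w$ give a solution, but its acceleration may be unbounded.

For scalar first-order problems, Tonelli proved that the derivative of a minimizer is continuous with values in $[-\infty,\infty]$. Ball and Mizel [2] showed that infinite values occur, and Davie [10] showed that they can fill any closed null set. Autonomy excludes them [6]. For second-order problems, Clarke and Vinter [7] proved that $\ddot x$ is locally bounded off a closed null set. Autonomy no longer gives full regularity: Cheng and Mizel [5] found a Lavrentiev gap under a sign constraint, and Sarychev [15] found one without constraints. General regularity theorems therefore impose bounds on derivatives of $L$; see [7] and the later work of Bernis, Bettiol and Mariconda [3].

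Sidi Ammi and Torres [16] combine such bounds with autonomy and the superlinearity condition

$$|L_w(\xi,v,w)|\ge \alpha|w|+\beta,\qquad \alpha>0. \tag{1}$$

They take $\beta>0$. We allow any real $\beta$, since $L_w$ vanishes somewhere when $L$ is coercive. One is led to ask what autonomy and (1) say on their own about a solution. In its sharpest form the question is:

> *Which functions are solutions of (P) for some $L$?*

Without autonomy every smooth $x$ qualifies, by taking $(w-\ddot x(t))^2$. With autonomy there are three obstructions: one local, one topological and one arithmetic. Theorem 4.1 shows that, in general position, there are no others, and that (1) adds nothing beyond $x\in W^{2,2}$. For instance, $t+t^{5/3}$ is a minimizer on $[0,1]$, while $t^{5/3}$ is not. The function $\frac2\pi t+\sin t$ is not a minimizer on $[0,4\pi]$, although its generic small smooth perturbations are.

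The topological obstruction applies only where the acceleration is finite. Hence the shape of a minimizer can force it to be singular, whatever the Lagrangian. Theorems 5.1 and 5.2 show that this happens on a dense open set of shapes.

We have not found these questions in the literature. Shape restrictions for autonomous first-order problems are studied in [9]. Cutting and pasting in the $(x,\dot x)$-plane is a known tool for second-order problems on unbounded intervals; see Leizarowitz and Mizel [12] and especially Peletier [14], who uses it to exclude self-intersections. On a bounded interval a loop cannot simply be deleted, because the total time is fixed. Self-intersections then do occur, and their durations matter.

## 2. Plan of the paper and hypotheses

Section 3 contains the local theory, Section 4 the characterization, and Section 5 the comparison of regular and singular minimizers. We write $z=(\xi,v)$ and always assume:

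- **(H1)** $L\in C^\infty(\mathbb R^3)$.
- **(H2)** $L_{ww}>0$.
- **(H3)** For every $A$ there is $C_A$ such that $L(z,w)\ge A|w|-C_A$ everywhere.

A *minimizer* is a solution of (P), for its own boundary values, for some such $L$.

The *phase curve* of $x\in W^{2,1}$ is $\gamma=\gamma_x=(x,\dot x)$, and the *axis* is the line $v=0$. The *singular set* $\Sigma$ is the closed set of times near which $\ddot x$ is not essentially bounded. We call $x$ *regular* if $\Sigma=\emptyset$. By autonomy, arcs can be translated in time without changing their action. They can be joined whenever the resulting phase curve is continuous.

A *return* of $x$ is an interval $[s,t]$ with $s<t$ and $\gamma(s)=\gamma(t)$. We say that $x$ is *in general position* if:

- **(G1)** $\dot x(a)\dot x(b)\ne0$, and $\dot x$ and its derivative never vanish together.
- **(G2)** The ends of every return lie in $(a,b)\setminus\Sigma$, and $\dot x\neq0$ there.

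These conditions hold on a dense open subset of $C^\infty[a,b]$.

We use two classical facts (see [4, 7]).

- **(F1)** A sequence with fixed boundary values and bounded action has a subsequence converging in $C^1$ and weakly in $W^{2,1}$, and $J$ is lower semicontinuous along it. In particular, (P) has a solution.
- **(F2)** On an interval where $\ddot x$ is bounded, a minimizer is smooth and solves the Euler–Lagrange equation. This has the form $x^{(4)}=F(x,\dot x,\ddot x,x^{(3)})$ with $F$ smooth, and has the first integral

$$E=\dot x\Big(L_v-\frac{d}{dt}L_w\Big)+\ddot x\,L_w-L. \tag{2}$$

Note that $E$ is affine in $x^{(3)}$, with coefficient $-\dot xL_{ww}$.

## 3. The duBois-Reymond equation and local regularity

In this section $x$ solves (P), and $J_I$ denotes the action over an interval $I$.

### 3.1. The duBois-Reymond equation

The first lemma is a quantitative form of the partial regularity theorem of [7]. For its first-order analogue see [8, §2.4].

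**Lemma 3.1.** *For every $M\ge1$ there are $K,h>0$ such that $|\ddot x|\le K$ a.e. on every interval $I\subset[a,b]$ with $|I|\le h$ and $\int_I|\ddot x|\le M|I|$.*

*Proof.* Let $K>2M$ and $h\le1$. Put

$$D=\{t\in I:|\ddot x|>K\},\qquad G=\{t\in I:|\ddot x|\le2M\},\qquad \mu=\int_D|\ddot x|.$$

Since $|G|\ge|I|/2$, affine functions $q$ satisfy $|I|\sup_I q^2\le C_0\int_Gq^2$ with an absolute constant $C_0$. So there is an affine $q$ with $\int_Gqp=\int_D\ddot xp$ for all affine $p$. Taking $p=q$ gives $\sup_I|q|\le C_0\mu/|I|\le C_0M$.

Let $y$ have the initial values of $x$ and acceleration $\ddot x-\ddot x1_D+q1_G$. Then $y=x$ outside $I$, and $|\gamma_y-\gamma_x|\le C\mu$. On $I\setminus D$, change first the argument $w$ of $L$ and then $z$. This gives

$$0\le J[y]-J[x]\le C_1|D|-\int_DL(\gamma,\ddot x)+C_1\mu+C(K)|I|\mu,$$

with $C_1$ independent of $K$. Choose $K$ so that $L\ge(2C_1+2)|w|$ for $|w|>K$, and then $h$ so that $C(K)h\le1$. Since $|D|\le\mu$, we obtain $0\le-\mu$. ∎

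An interval containing $t$ can be enlarged to a relative neighbourhood of $t$ with little change in the mean of $|\ddot x|$. Hence

$$\liminf_{I\ni t,\ |I|\to0}\ \frac1{|I|}\int_I|\ddot x|<\infty\quad\Longrightarrow\quad t\notin\Sigma. \tag{3}$$

Thus $\Sigma$ is null, and a bound for $\ddot x$ on one side of $t$ already gives $t\notin\Sigma$.

**Theorem 3.2.** *The quantity $E$ takes a single value on $[a,b]\setminus\Sigma$. Moreover, there are $\tau_0,C>0$ such that*

$$J_I[x]\le J_{I'}[y]+C\,\big||I'|-|I|\big| \tag{4}$$

*whenever $|I|,|I'|\le\tau_0$ and the phase curve of $y\in W^{2,1}(I')$ has the same initial and final points as that of $x|_I$.*

*Proof.* Let $[r,s]\subset(a,b)\setminus\Sigma$. Take a smooth $\phi$ equal to $0$ near $(-\infty,r]$ and to $1$ near $[s,\infty)$. For small $\tau$, the arc $x(t-\tau\phi(t))$, $r\le t\le s+\tau$, joins $\gamma(r)$ to $\gamma(s)$. By the first variation formula its action is $J_{[r,s]}[x]-E\tau+O(\tau^2)$.

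Lengthen one such interval by $\tau$ and shorten a disjoint one by $\tau$. Since $\tau$ can have either sign, minimality shows that the two values of $E$ agree.

For (4), fix two disjoint intervals of this kind. A short $I$ misses one of them. Replace $x|_I$ by $y$, and restore the total time on that interval. ∎

### 3.2. Continuity of the acceleration

**Theorem 3.3.** *Every minimizer has the following property.*

- **(R)** *The velocity $\dot x$ has everywhere a derivative in $[-\infty,\infty]$. The map $\ddot x:[a,b]\to[-\infty,\infty]$ is continuous, and it is finite wherever $\dot x=0$. The function $x$ is smooth where $\ddot x$ is finite.*

**Example 3.4.** The Clarke–Vinter function $kt^{5/3}$, $k\ne0$, discussed in [16], has infinite acceleration at rest. So on $[0,1]$ it minimizes no functional satisfying (H1)–(H3).

*Proof of Theorem 3.3.* Suppose $\dot x(t_0)=0$. Let $I$ be a short interval with one end at $t_0$, and let $\mu=\int_I|\ddot x|$. If $\mu\ge|I|$, the end velocities of $x|_I$ are at most $\mu$ in modulus, and its displacement is at most $\mu^2$. The cubic with the same end data on an interval of length $\mu$ then has acceleration at most $10$ in modulus. By (4), $J_I[x]\le C\mu$, and (H3) gives $\mu\le C'|I|$. So $t_0\notin\Sigma$ by (3).

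Now let $t_0\in\Sigma$, so that $\dot x(t_0)\neq0$. We claim that

$$\frac{|\dot x(t)-\dot x(s)|}{t-s}\to\infty\qquad\text{as } s,t\to t_0,\ s<t. \tag{5}$$

Otherwise these quotients are bounded along intervals $I_n=[s_n,t_n]$ tending to $t_0$. The uniformly accelerated motion from $\gamma(s_n)$ to $\gamma(t_n)$ takes time

$$\frac{2(x(t_n)-x(s_n))}{\dot x(t_n)+\dot x(s_n)}=(1+o(1))|I_n|,$$

so its acceleration is bounded. By (4) and (H3), the means of $|\ddot x|$ over $I_n$ are bounded. Lemma 3.1 then bounds $\ddot x$ on $I_n$, uniformly for large $n$.

Let $r_n$ be the midpoint of $I_n$. Since $E$ has a single value and $\dot x(t_0)\ne0$, the numbers $x^{(3)}(r_n)$ are bounded too. The solutions of the Euler–Lagrange equation with the initial data of $x$ at $r_n$ therefore exist on $[r_n-d,r_n+d]$, for a fixed $d>0$. On each side of $r_n$, the function $x$ agrees with that solution up to the first singular time. By (3), no such time can lie in this interval. For large $n$ this contradicts $t_0\in\Sigma$, and (5) follows.

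The difference quotient of $\dot x$ is continuous on the connected set of pairs $s<t$ near $t_0$. By (5) it has constant sign there, so it tends to $+\infty$ or to $-\infty$. Together with (F2), this proves (R). ∎

## 4. Characterization result for autonomous problems

The second condition says that the phase curve is tree-like, a term we borrow from Aicardi [1].

- **(T)** There are finitely many returns $I_i=[s_i,t_i]$, $1\le i\le N$. They satisfy $\ddot x(s_i)\ne\ddot x(t_i)$. Any two are disjoint or *strictly nested*, meaning that one lies in the interior of the other.

Under (T), the *loop* $\Lambda_i$ is $I_i$ with all smaller returns inside it removed. Its duration is $T_i=|\Lambda_i|>0$. Define the finite set

$$\mathcal K=\Big\{k\in\{0,1,2,\dots\}^N:\ \sum_ik_iT_i=\sum_iT_i,\ \text{ and } k_j=0 \text{ whenever } k_i=0,\ I_j\subset I_i\Big\}.$$

The third condition, which is void when $N=0$, is:

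- **(A)** The vector $\mathbf 1=(1,\dots,1)$ is a vertex of the convex hull of $\mathcal K$.

**Theorem 4.1.** *A function $x\in W^{2,1}(a,b)$ in general position is a minimizer if and only if it satisfies (R), (T) and (A).*

*Suppose that it does. Let $\Theta\ge0$ be any smooth, even, superlinear function with $\Theta''>0$ and $\Theta(\ddot x)\in L^1$. Then $L$ can be chosen so that:*

1. *$x$ is the only solution of (P);*
2. *$L_{ww}\ge\Theta''(w)$ and $|L_w|\ge|\Theta'(w)|-C$;*
3. *if $\Sigma\neq\emptyset$, the infimum of $J$ over competitors in $W^{2,\infty}$ exceeds $J[x]$.*

**Remark 4.2.** Such a $\Theta$ always exists, by the de la Vallée Poussin criterion. If $x\in W^{2,2}$ we may take $\Theta=w^2$, and then $L$ satisfies (1). Condition (A) holds whenever the $T_i$ are rationally independent, since then $\mathcal K=\{\mathbf 1\}$.

**Example 4.3.** The function $\frac2\pi t+\sin t$ on $[0,4\pi]$ is in general position. Its returns are $[\frac\pi2,\frac{3\pi}2]$ and $[\frac{5\pi}2,\frac{7\pi}2]$, and it satisfies (R) and (T). But $\mathcal K=\{(2,0),(1,1),(0,2)\}$, so it is not a minimizer. A smooth function close to it in $C^2$ is a minimizer exactly when $T_1\ne T_2$.

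The theorem also determines the possible sequences of extrema.

**Corollary 4.4.** *Let $\xi_0,\dots,\xi_m$ be distinct numbers which alternately rise and fall. Join each $(\xi_{j-1},0)$ to $(\xi_j,0)$ by a semicircle, above the axis if $\xi_j>\xi_{j-1}$ and below it otherwise. These numbers are the successive critical values of a regular minimizer if and only if any two returns of this chain of semicircles are disjoint or strictly nested.*

### 4.1. Necessity

**Lemma 4.5.** *Let $x$ be a minimizer and $a<r_1<r_2\le r_3<r_4\le b$. Suppose that $\gamma(r_1)=\gamma(r_3)$, $\gamma(r_2)=\gamma(r_4)$ and $r_1,r_3\notin\Sigma$. Then $x(r_1+t)=x(r_3+t)$ for small $|t|$.*

*Proof.* Interchange the arcs over $[r_1,r_2]$ and $[r_3,r_4]$. The result has the same boundary values, duration and action, so it is a minimizer. Its acceleration is bounded near $r_1$, so it is smooth there. Thus all derivatives of $x$ agree at $r_1$ and $r_3$, and uniqueness for the Euler–Lagrange equation applies. ∎

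*Proof of necessity in Theorem 4.1.* Condition (R) is Theorem 3.3.

Suppose a return $[s,t]$ has $\ddot x(s)=\ddot x(t)$. Since $\dot x(s)\neq0$, Theorem 3.2 gives $x^{(3)}(s)=x^{(3)}(t)$. Hence $x(s+r)=x(t+r)$ for small $r$. As long as this identity holds, $[s+r,t+r]$ is a return, so its ends are not singular and the identity continues. Eventually $b$ is the end of a return, contrary to (G2).

All self-intersections of $\gamma$ are therefore transversal, and so returns are isolated. By (R) and (G1), $\gamma$ is locally injective. The set of returns is thus compact, and hence finite.

Two distinct returns that are neither disjoint nor strictly nested either interlace or share an end. In both cases Lemma 4.5 applies, with $r_2=r_3$ in the second, and contradicts transversality. This proves (T).

For $k\in\mathcal K$, build a competitor $x_k$ as follows. Delete all returns from $x$. Then, proceeding from outer returns to inner ones, insert $k_i$ copies of the loop $\Lambda_i$ at a passage through $\gamma(s_i)$. By the definition of $\mathcal K$, such a passage is available when $k_i>0$, and the total time is $b-a$.

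The action $J[x_k]$ is affine in $k$. If (A) fails, some $k\neq\mathbf 1$ therefore has $J[x_k]\le J[x]$, so $x_k$ is a minimizer. But $x_k$ changes branch at some double point, and its acceleration jumps there. This contradicts Theorem 3.3. ∎

### 4.2. Sufficiency

We penalize large accelerations away from the prescribed phase curve. Penalties of this kind go back to Manià [13] and Davie [10]. The integration by parts in Step 3 below is related to the one used by Gratwick [11] for continuous Lagrangians.

On an arc where $\dot x\ne0$, we use $\xi=x(t)$ as the independent variable and $e=\dot x^2/2$ as the unknown. Then $e'(\xi)=\ddot x(t)$.

**Lemma 4.6.** *Let $X$ be a compact interval. Let $\bar e\in W^{1,1}(X)$ have a continuous derivative $\bar w:X\to[-\infty,\infty]$, and put $A_j=\{|\bar w|\ge j\}$. Let $p(\xi,\eta)$ be continuous on $X\times[0,d]$ and positive for $\eta>0$. Given positive numbers $Q,d_0,d_1,\dots$, there are $\varepsilon\in(0,d]$ and a smooth even convex $\Psi\ge0$ with the following property.*

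*Suppose $e\in W^{1,1}(X)$, and $\eta=e-\bar e$ satisfies $\eta\le\varepsilon$ on $X$, $\eta\le0$ at each end of $X$ where $\bar w$ is infinite, and*

$$\int_{\{\eta>0\}}p(\xi,\eta)\,\Psi(e')\,d\xi\le Q.$$

*Then $\eta\le d_j$ on $A_j$ for every $j\geq0$.*

*Proof.* Fix an integer $j_0\ge3$ greater than the finite values of $|\bar w|$ at the ends of $X$. By continuity there are $\ell_j>0$ such that $\pm\bar w\ge j-1$ within distance $\ell_j$ of any point where $\pm\bar w\ge j$. Put

$$\varepsilon_j=\min(d,d_0,\dots,d_j,\ell_{j+1}),\qquad\varepsilon=\varepsilon_{j_0}.$$

Let $m_j>0$ be the minimum of $p$ on $X\times[\varepsilon_j/2,d]$. Choose $\Psi$ so that $\Psi(w)\ge4Q|w|/(m_j\varepsilon_j)$ whenever $j>j_0$ and $|w|\ge j-3$. This is possible because only finitely many of these conditions concern a bounded set of $w$. Then

$$\int_{\{\eta\ge\varepsilon_j/2,\ |e'|\ge j-3\}}|e'|\,d\xi\le\varepsilon_j/4\qquad(j>j_0). \tag{6}$$

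It suffices to prove that $\eta\le\varepsilon_j$ on $A_j$ for $j\ge j_0$. We use induction, the case $j=j_0$ being a hypothesis. Suppose that $\eta(\xi_0)>\varepsilon_j$ and $\bar w(\xi_0)\le-j$. On $X'=X\cap[\xi_0,\xi_0+\ell_j]$ we have $\bar w\le-(j-1)$, and hence

$$\eta'\ge2-|e'|\,1_{\{|e'|\ge j-3\}}.$$

By (6), $\eta$ cannot fall to $\varepsilon_j/2$ on $X'$, and

$$\eta(\xi)>\tfrac34\varepsilon_j+2(\xi-\xi_0)\qquad(\xi\in X').$$

Since $X'\subset A_{j_0}$ and $\eta>0$ on $X'$, this interval contains no end of $X$. So $\xi_0+\ell_j$ belongs to $A_{j-1}$, and there $\eta>2\ell_j>\varepsilon_{j-1}$. This contradicts the induction hypothesis. If $\bar w(\xi_0)\ge j$, argue in the same way to the left of $\xi_0$. ∎

Applying the lemma to $-\bar e$ and $-e$ gives lower bounds. Since $\Psi$ may be increased, one $\Psi$ serves for finitely many applications.

*Proof of sufficiency in Theorem 4.1.* Let $\Gamma=\gamma([a,b])$, and fix a bounded smooth $P\ge0$ on $\mathbb R^2$ whose zero set is $\Gamma$. Put

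$$B(u,w)=\Theta(w)-\Theta(u)-\Theta'(u)(w-u),$$

which is positive for $w\ne u$. Steps 1–3 make $x$ a local minimizer. Steps 4 and 5 use (A) to make it a global one.

**Step 1: zones.** Choose finitely many disjoint compact intervals, called *zones*, on which $\dot x\neq0$. They are of two kinds.

- Each $t_i$ is the centre of a short *crossing zone*. It contains no singular time and no other end of a return.
- The *singular zones* each meet $\Sigma$ and contain no end of a return. Their relative interiors cover $\Sigma$.

This is possible by (R), (T) and (G2). Call an end of a zone *free* if it is not in $\Sigma$. We take the free ends in $(a,b)$; any other end is $a$ or $b$. Let $O$ be the closure of the complement of the zones in $[a,b]$.

For a zone $Z$, put $X=x(Z)$. Write $\dot x^2/2=\bar e(\xi)$ and $\ddot x=\bar w(\xi)$ on $Z$ and slightly beyond its free ends. Both functions are smooth on $X^\circ=\{\xi\in X:|\bar w|<\infty\}$, which has full measure in $X$.

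Choose a smooth function $f_Z(\xi)$ equal to $\bar w$ near the free ends of $X$. If $Z$ is the zone around $t_i$, require also that, near $x(t_i)$, it equal the acceleration of the *other* branch, expressed as a function of $\xi$. On $X$ put

$$g=\Theta'(\bar w)-\Theta'(f_Z).$$

Then $g$ vanishes near the free ends and tends to $+\infty$ or $-\infty$ at each point of $X\setminus X^\circ$.

Fix $\kappa>0$ with $5\kappa\le|\ddot x(s_i)-\ddot x(t_i)|$ for all $i$. Take cutoffs $\zeta_Z:\mathbb R^2\to[0,1]$, equal to $1$ near $\gamma(Z)$, with disjoint compact supports off the axis. If these supports are thin enough, every $t\in O$ with $\gamma(t)\in\operatorname{supp}\zeta_Z$ satisfies $f_Z(x(t))=\ddot x(t)$ and one of the following:

- (i) $t$ is near a free end of $Z$, and $x(t)\notin\operatorname{supp}g$;
- (ii) $Z$ is the zone around $t_i$, $t$ is near $s_i$, and $|\ddot x(t)-\bar w(x(t))|>4\kappa$.

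Away from the arcs $\gamma(Z)$, the set $\Gamma$ is a smooth embedded curve. So there is $f_0\in C_c^\infty(\mathbb R^2)$ with $f_0(\gamma)=\ddot x$ wherever $\sum\zeta_Z(\gamma)<1$. The function

$$f=\sum_Z\zeta_Zf_Z+\Big(1-\sum_Z\zeta_Z\Big)f_0$$

satisfies $f(\gamma)=\ddot x$ on $O$, and equals $f_Z(\xi)$ near $\gamma(Z)$.

**Step 2: a first Lagrangian.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\kappa,\kappa]$ and supported in $[-2\kappa,2\kappa]$. Let $\sigma$ be smooth, with $|\sigma|\le2$ and $\sigma(r)=r$ for $|r|\le1$. For a smooth $\delta:X^\circ\to(0,1]$, define

$$R_Z(z,w)=\zeta_Z(z)\,\delta(\xi)\,\sigma\!\left(\frac{g'(\xi)\,\big(v^2/2-\bar e(\xi)\big)}{\delta(\xi)}\right)\chi\big(w-\bar w(\xi)\big)$$

for $\xi\in X^\circ$, and $R_Z=0$ otherwise. This function is smooth on $\mathbb R^3$. Indeed, it vanishes near the free ends, and for bounded $w$ it vanishes near the points where $\bar w$ is infinite.

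Choose $\delta$ so small that

$$|\partial_w^2R_Z|\le\tfrac12\Theta''(w), \tag{7}$$

$$\delta(\xi)\le B(\bar w(\xi),w)\quad\text{if }|w-\bar w(\xi)|\ge\kappa, \tag{8}$$

$$|R_Z(z,w)|\le B(f(z),w)\quad\text{for $z$ near }\gamma(O). \tag{9}$$

Conditions (7) and (8) hold once $\delta$ lies below a certain positive continuous function on $X^\circ$. For (9), note that near $\gamma(O)$, alternatives (i) and (ii) give $|w-f(z)|\ge\kappa$ wherever $R_Z\ne0$.

Let $\rho(z)$ be smooth, bounded between positive constants, and equal to $|v|$ near every $\gamma(Z)$. With a smooth even convex $\Psi\ge0$ still to be chosen, set

$$L_0=\rho(z)\Big(B(f(z),w)+\sum_ZR_Z(z,w)\Big)+P(z)\Psi(w).$$

This Lagrangian satisfies (H1)–(H3), and $\partial_w^2L_0\ge\frac12\rho\,\Theta''$. Along $x$ it vanishes on $O$, so

$$J_0[x]=\sum_Z\int_XB(f_Z,\bar w)\,d\xi<\infty,$$

whatever $\Psi$ is. Since $|\sum R_Z|\le2$, there is a constant $Q$, independent of $\Psi$, such that

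$$J_0[y]\le J_0[x]+1\quad\Longrightarrow\quad\int_a^bP(\gamma_y)\Psi(\ddot y)\,dt\le Q. \tag{10}$$

**Step 3: local minimality.** Let $\mathcal U$ be a small $C^1$-neighbourhood of $x$ among the functions of $W^{2,1}$ with its boundary values. For $y\in\mathcal U$ and each zone $Z$, there is an interval $Z_y$ close to $Z$ on which $y$ runs monotonically through $X$. These intervals are disjoint. On $Z_y$ write $\dot y^2/2=e(\xi)$ and $\eta=e-\bar e$. The function $\eta$ is uniformly small, and it vanishes at any end of $X$ that is not free.

For a singular zone, fix nondegenerate intervals $X_j\subset\{|\bar w|\ge j\}$. Choose $0<d_j\le|X_j|$ such that $d_j|g'|\le\delta$ on the compact set $\{|\bar w|\le j+1\}$. Since $\gamma(Z)$ contains no double point, the weight $P/|v|$, expressed in the variables $(\xi,\eta)$, is positive for small $\eta\ne0$. Choose $\Psi$ by applying Lemma 4.6, with both signs, to every singular zone. Shrink $\mathcal U$ accordingly.

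We claim that

$$y\in\mathcal U,\ \ J_0[y]\le J_0[x]+1\quad\Longrightarrow\quad J_0[y]\ge J_0[x],\ \text{ and }\ y\notin W^{2,\infty}\text{ if }\Sigma\ne\emptyset. \tag{11}$$

For such a $y$, (10) and Lemma 4.6 give $|\eta|\le d_j$ on $\{|\bar w|\ge j\}$ in each singular zone. The mean of $e'$ over $X_j$ then has modulus at least $j-2$, which proves the last assertion of (11). We also obtain

$$|g'\eta|\le\delta\quad\text{on }X^\circ. \tag{12}$$

In crossing zones, (12) holds simply because $\mathcal U$ is small.

By (12) and (8), along $y$ on $Z_y$ we have

$$R_Z=g'\eta\,\chi(\eta')\ge g'\eta-B(\bar w,e').$$

Also $B(f_Z,e')=B(f_Z,\bar w)+g\eta'+B(\bar w,e')$. Since $\rho\,dt=|d\xi|$, the action of $y$ over $Z_y$ is at least

$$\int_X\big(B(f_Z,\bar w)+g\eta'+g'\eta\big)\,d\xi.$$

The last two terms have total integral zero. To see this, put $g_M=\max(-M,\min(M,g))$. This function is Lipschitz, and $g_M\eta$ vanishes at both ends of $X$. Hence

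$$\int_Xg_M\eta'=-\int_{\{|g|<M\}}g'\eta.$$

As $M\to\infty$, the right side tends to $-\int_Xg'\eta$, by (12). On the left, the positive and negative parts increase to those of $g\eta'$, and $g\eta'\le B(f_Z,e')\in L^1$. So the left side tends to $\int_Xg\eta'$.

Outside the intervals $Z_y$, the curve $\gamma_y$ stays near $\gamma(O)$, where $L_0\ge0$ by (9). This proves (11).

**Step 4: competitors on $\Gamma$.** Cut $x$ at the $2N$ ends of its returns, and call the resulting arcs *edges*. A *route* is a competitor $y$ whose phase curve lies in $\Gamma$.

Off the axis, a route solves $\dot y=\varphi(y)$, where the graph of the continuous nonvanishing function $\varphi$ is the current branch of $\Gamma$. So it follows a translate of $x$ until it reaches a double point or the axis. On the axis it may pause, and it can leave only along the single outgoing branch. Thus a route is a finite concatenation of edges, possibly with pauses at critical points.

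Let $n(t)$ be the number of times the route uses the edge containing $t$. It equals $1$ on the first and last edges. Arrivals and departures balance at each double point, so the jumps of $n$ at $s_i$ and $t_i$ are opposite. Hence $n-1$ is a linear combination of the functions $1_{I_i}$. So $n$ has a constant value $k_i$ on $\Lambda_i$, and equals $1$ outside the returns.

By (T), the edges inside $I_i$ can be reached from outside only through the first of them. This has two consequences.

- If $k_i=0$, then $k_j=0$ for all $I_j\subset I_i$. So a route without pauses has $k\in\mathcal K$.
- If $k=\mathbf 1$, then $y=x$. Indeed, there is no time to pause, a first deviation from $x$ at some $t_i$ would repeat an edge, and a first deviation at some $s_i$ would leave $I_i$ unreachable without repeating an edge.

By (A) there is $q\in\mathbb R^N$ with $q\cdot(k-\mathbf 1)>0$ on $\mathcal K\setminus\{\mathbf 1\}$. In the interior of each $\Lambda_i$ choose a short arc with $\dot x\ne0$. Put

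$$W(z)=\sum_i v\,\phi_i(\xi)\,\omega_i(z).$$

Here $\phi_i$ is smooth and supported in the interior of the range of $x$ on that arc. The cutoff $\omega_i$ equals $1$ near the corresponding arc of $\Gamma$, and its support is so thin that the $i$th term vanishes near the rest of $\Gamma$. After shrinking $\mathcal U$, the integral $\int W(\gamma_y)\,dt=\sum_i\pm\int\phi_i$ is constant on $\mathcal U$.

Let $L_1=L_0+W$. For $\theta>0$, choose the $\phi_i$ so that the $L_1$-action of $x$ over $\Lambda_i$ is $\theta q_i$. At a critical point $t$ of $x$ we have

$$L_1(\gamma(t),0)=\rho(\gamma(t))\,B(\ddot x(t),0)\ge\nu>0,$$

by (G1), with $\nu$ independent of $\theta$. A route pauses for a total time $\tau=\sum(1-k_i)T_i$, and therefore

$$J_1[y]-J_1[x]\ge\theta\,q\cdot(k-\mathbf 1)+\nu\tau.$$

Only finitely many $k$ occur. For small $\theta$, the right side is thus positive whenever $k\ne\mathbf 1$. Fix such a $\theta$. Then there is $c\in(0,1)$ with

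$$J_1[y]\ge J_1[x]+2c\qquad\text{for every route }y\ne x. \tag{13}$$

**Step 5: global minimality.** Let $L=L_1+\lambda P$. For large $\lambda$, every competitor with $J[y]\le J[x]+c$ belongs to $\mathcal U$. Otherwise, letting $\lambda\to\infty$ and using (F1), we would find a route $y\ne x$ with $J_1[y]\le J_1[x]+c$, contrary to (13).

Fix such a $\lambda$. For these competitors,

$$J[y]-J[x]=J_0[y]-J_0[x]+\lambda\int_a^bP(\gamma_y)\,dt,$$

so (11) applies. It gives $J[y]\ge J[x]$. Equality makes $y$ a route, and then $y=x$ by (13). If $\Sigma\neq\emptyset$, (11) also shows that every competitor in $W^{2,\infty}$ has action greater than $J[x]+c$.

Finally, multiply $L$ by $2/\inf\rho$. Then $L_{ww}\ge\Theta''$. Since $L_w(z,0)$ is bounded, $|L_w|\ge|\Theta'(w)|-C$. ∎

*Proof of Corollary 4.4.* Let a regular minimizer have the given critical values. Call the arcs of its phase curve between successive critical points *laps*. Two laps cannot share an arc, since by (F2) they would then end at the same critical value. By Theorem 3.2 and Lemma 4.5, laps therefore meet transversally, and the resulting returns are disjoint or strictly nested.

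Two meetings of the same pair of laps would give interlaced returns. So two laps meet at most once. They meet exactly when they have the same direction and their ranges overlap without being nested. The same is true of the semicircles.

No three laps $i<j<l$ meet pairwise. Indeed, order their meeting points $p_{ij},p_{il},p_{jl}$ in the direction of motion. The condition on returns would give $p_{il}<p_{ij}<p_{jl}<p_{il}$. The laps crossing a given lap are thus mutually disjoint, so they cross it in the order of their ends lying within its range. This again holds for the semicircles. Hence the chain has the same arrangement of returns as the laps.

Conversely, suppose the chain satisfies the condition. Alter it near each $(\xi_j,0)$ so that $v^2/2=|\xi-\xi_j|$ there, and prolong it slightly at both ends. It becomes the phase curve of a smooth function in general position satisfying (T). A small change of speed on one arc of each loop makes the $T_i$ rationally independent. After a rescaling of time, Theorem 4.1 applies. ∎

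## 5. Regular and singular minimizers

In this section general position is not assumed. The first result says that a regular minimizer cannot oscillate twice about a slowly rising mean.

**Theorem 5.1.** *Let a minimizer $x$ have critical points $a<t_0<t_1<t_2<t_3<t_4<b$ with*

$$x(t_0)<x(t_2)<x(t_4)<x(t_1)<x(t_3). \tag{14}$$

*Suppose that on each $[t_{i-1},t_i]$ it stays between its end values. Then $\ddot x$ is infinite at some point of $[t_0,t_4]$.*

Such minimizers exist, by the next theorem.

**Theorem 5.2.** *Regular minimizers form a nowhere dense subset of $C[a,b]$. On the other hand, the minimizers of Lagrangians satisfying (H1)–(H3) and $|L_w|\ge2|w|$ are dense in $W^{2,2}(a,b)$.*

**Example 5.3.** The function $t/10-\cos t$ on $[-1,4\pi+1]$ is a $W^{2,2}$-limit of minimizers. Every minimizer uniformly close to it, for any Lagrangian, has unbounded acceleration.

*Proof of Theorem 5.1.* Moving $t_0$ to the right if necessary, we may assume that $x>x(t_0)$ on $(t_0,t_4]$. Extend $x|_{[t_{i-1},t_i]}$ by constants to a function $u_i\in C^1(\mathbb R)$.

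Consider $u_3(t+\tau)-u_1(t)$. By (14), it equals positive constants near $t=\pm\infty$, and it is positive everywhere when $\tau$ is large. It is negative at $t=t_1$ when $\tau=t_2-t_1$. So for some $\tau$ its minimum is zero. At a minimum point, both the values and the derivatives agree. This gives $r_1\in[t_0,t_1]$ and $r_3\in[t_2,t_3]$ with $\gamma(r_1)=\gamma(r_3)$.

In the same way, $u_2$ and $u_4$ give $r_2\in[t_1,t_2]$ and $r_4\in[t_3,t_4]$ with $\gamma(r_2)=\gamma(r_4)$. By (14), $r_1\le r_2<r_3<r_4$.

Suppose that $[t_0,t_4]$ misses $\Sigma$. Apply Lemma 4.5 to $(r_1,r_2,r_3,r_4)$, or to $(r_1,r_3,r_3,r_4)$ if $r_1=r_2$. We get $x(t+r_3-r_1)=x(t)$ near $r_1$, and hence on $[t_0,r_1]$ by (F2). At $t=t_0$ this contradicts the choice of $t_0$. ∎

*Proof of Theorem 5.2.* Every ball of $C[a,b]$ contains a piecewise linear function $u$ with consecutive nodes $s_{-1}<s_0<\dots<s_5$ such that

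$$u(s_0)<u(s_2)<u(s_4)<u(s_1)<u(s_3)=u(s_{-1})=u(s_5).$$

Let $x\in C^1$ be uniformly close to $u$. For $0\le i\le4$, let $t_i$ be a minimum point of $x$ on $[s_{i-1},s_{i+1}]$ if $i$ is even, and a maximum point if $i$ is odd. Then $t_i$ is close to $s_i$, and these points satisfy the conditions of Theorem 5.1. So a ball about $u$ contains no regular minimizer.

We turn to density. By transversality, it suffices to approximate a smooth function in general position whose phase curve has finitely many multiple points, all of them transversal double points.

We first modify this function. Near a double point $(\xi_0,v_0)$, write the two branches as $v^2/2=\bar e_1(\xi)$ and $v^2/2=\bar e_2(\xi)$. Take a function supported near $\xi_0$, smooth off $\xi_0$, and equal to

$$\operatorname{sgn}(\xi-\xi_0)\,|\xi-\xi_0|^{3/5}$$

close to $\xi_0$. Add the same small positive multiple of it to $\bar e_1$ and $\bar e_2$. No new intersection arises, and both accelerations become $+\infty$ at $\xi_0$. Do this at every double point. Then change the speed slightly on each edge so that the durations of the edges become rationally independent, and rescale time to $[a,b]$.

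These changes are arbitrarily small in $C^1$. They also change $\int\ddot x^2dt$ arbitrarily little, since on a monotone arc this integral is $\int(e')^2(2e)^{-1/2}d\xi$. Hence they are small in $W^{2,2}$, and it is enough to approximate the modified function, which we call $x$.

Define $\Gamma$, $P$ and routes as in Section 4.2. A route is again a concatenation of edges, possibly with pauses. By rational independence, a route without pauses uses each edge exactly once. Any other route pauses for at least a fixed time $\tau_*>0$, because only finitely many edge counts are possible.

Put $Q=1+\int\ddot x^2$. Choose $V\in C_c^\infty(\mathbb R^2)$ with $V\ge0$ and $\int V(\gamma_x)\,dt\le1$, such that $V>Q/\tau_*$ at the finitely many points of $\Gamma$ on the axis.

On a small interval $X$ about each $\xi_0$, the functions $\max(\bar e_1,\bar e_2)$ and $-\min(\bar e_1,\bar e_2)$ have continuous extended-valued derivatives. The weight $P/|v|$ is positive when $v^2/2$ is slightly above the maximum or slightly below the minimum. Choose $\Psi$ by applying Lemma 4.6 to these two functions, with $d_j\to0$. Put

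$$L_\lambda=w^2+V(z)+P(z)\big(\Psi(w)+\lambda\big),\qquad\lambda>0.$$

This Lagrangian satisfies (H1)–(H3) and $|\partial_wL_\lambda|\ge2|w|$. Let $y_\lambda$ be a minimizer with the boundary values of $x$. Then

$$J_\lambda[y_\lambda]\le\int_a^b\big(\ddot x^2+V(\gamma_x)\big)\,dt\le Q. \tag{15}$$

Along a sequence $\lambda\to\infty$, the functions $y_\lambda$ converge in $C^1$ to a route $y$. By (15) and the choice of $V$, it has no pauses. So it uses each edge once, and $\int V(\gamma_y)=\int V(\gamma_x)$. Now (15) gives

$$\limsup\int_a^b\ddot y_\lambda^2\,dt\le\int_a^b\ddot x^2\,dt. \tag{16}$$

The route $y$ may take the edges in the wrong order. Consider one of its passages through a double point. For large $\lambda$, the function $y_\lambda$ runs monotonically through $X$ at nearby times, with $\dot y_\lambda^2/2=e_\lambda(\xi)$ uniformly close to the corresponding function for $y$. By (15) and Lemma 4.6,

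$$\min(\bar e_1,\bar e_2)(\xi_0)\le e_\lambda(\xi_0)\le\max(\bar e_1,\bar e_2)(\xi_0).$$

The two bounds are equal, so the phase curve of $y_\lambda$ passes *exactly* through the double point.

Cut $y_\lambda$ at all these passages. Each piece has the same initial and final phase points as the edge it approximates, so the pieces can be reassembled in the order used by $x$. The result has the same action and is again a minimizer. These minimizers converge to $x$ in $C^1$, and by (16) they converge in $W^{2,2}$. ∎

## 6. Conclusions

For functions in general position, conditions (R), (T) and (A) contain everything that minimality for an autonomous second-order functional implies. A superlinear lower bound on $|L_w|$ adds only the corresponding integrability of $\ddot x$. It prevents neither singularities nor the Lavrentiev phenomenon. Autonomy does tie regularity to shape, to the extent that a rough picture of the graph of a minimizer can prove that its acceleration is unbounded.

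The exact characterization does not cover functions outside general position, such as those with degenerate critical points or singular double points. Theorems 3.2, 3.3, 5.1 and 5.2 carry no such restriction.
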